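# Dense Kinks of the Value Function with Two States and Two Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many states and constraints a regular concave dynamic program needs for its value function to have a dense set of kinks. The problems are deterministic, with a compact convex state space, a $C^2$ strongly concave return, and $C^2$ concave constraints satisfying Slater's condition. Optimal choices are interior to the state space, and binding constraints have linearly independent gradients in the choice variable. If at most one constraint binds at a time, the value function is continuously differentiable on an open dense set, in any dimension. In contrast, for every discount factor we construct a problem with two states, two constraints and polynomial primitives whose value function has kinks along a dense family of parallel segments. Both numbers are therefore minimal. With suitable fixed $C^\infty$ constraints, dense kinks occur for an open set of return functions. With three states and three constraints, the polynomial primitives can also be monotone.

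## 1 Introduction

The envelope theorem turns uniqueness of multipliers into differentiability of a concave value function. In a smooth static problem, uniqueness follows from linear independence of the gradients of the binding constraints. Marimon and Werner (2015, Section 6) point out that this argument is unavailable for the Bellman equation, because the continuation value may itself have kinks. They show that multipliers selected from the Bellman equation date by date may then violate the Euler equations. They repair this by carrying additional information from one date to the next (see also Marimon and Werner (2021)).

One might hope that the repair is needed only in a small part of the state space when the problem is regular. By regular we mean smooth concave primitives, a strongly concave return, Slater's condition, linear independence, and optimal choices interior to a compact convex state space. Concavity already gives differentiability almost everywhere. The question is whether regularity gives an *open* set of states on which the classical envelope formula holds. We answer it for every number $n$ of states and every number $k$ of constraints.

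First, the answer is positive if *at most one constraint binds at a time*. The value function is then continuously differentiable on an open dense set (Theorem 1). This covers all regular problems with $n=1$ or $k=1$.

Second, the answer is negative *in every remaining case*. For each discount factor there is a regular problem with $n=k=2$ and polynomial primitives in which every open set of states contains a segment of kinks (Theorem 2). The constraints have the form $x_{t+1}\le G(x_t)$, so their gradients in the choice variable are constant and orthonormal.

Finally, we consider two further restrictions. Taking a generic return function does not remove the kinks: for certain fixed $C^\infty$ constraints they stay in place under all $C^2$-small changes of the return (Theorem 3). Nor does monotonicity, if three states and three constraints are allowed (Corollary 2). Our two-state examples are not monotone, and we leave open whether they can be made so.

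The closest earlier work is Rincón-Zapatero and Santos (2009). They extend the theorem of Benveniste and Scheinkman (1979) to binding constraints, using a rank condition and an asymptotic condition along the optimal path, and they give non-differentiable examples when their assumptions fail. We impose no asymptotic condition. Dense non-differentiability is known in problems with discrete choices: see Fischer and Christensen (2019) on optimal stopping and Berger (2025) on switched linear systems. Our problems are smooth and jointly concave. The construction uses chaotic optimal paths, whose existence is known from Boldrin and Montrucchio (1986) and, for discount factors near one, from Nishimura, Sorger and Yano (1994). It also uses two standard devices from dynamics: period doubling by a "square root" of an interval map, and an expanding metric that is singular on the critical orbit (Milnor (2006, §19)).

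Section 2 sets up the problem. Sections 3 and 4 state the results, and Section 5 builds the examples. Proofs are in the Appendix.

## 2 The Dynamic Problem and Its Multipliers

Let $V(x_0)$ be the value of

$$\max_{\{x_t\}_{t\ge1}\subset X}\ \sum_{t=0}^\infty\beta^tF(x_t,x_{t+1})\quad\text{s.t.}\quad h_i(x_t,x_{t+1})\ge0,\quad i=1,\dots,k,\quad t\ge0. \tag{1}$$

Our standing assumptions are these.

**A1.** $X\subset\mathbb R^n$ is compact and convex with non-empty interior, and $\beta\in(0,1)$.

**A2.** $F$ and the $h_i$ are $C^2$ on $X\times X$. Each $h_i$ is concave, and $F+\alpha|\cdot|^2$ is concave for some $\alpha>0$.

**A3.** For every $x\in X$ there is $y\in X$ with $h_i(x,y)>0$ for all $i$.

Under A1–A3, $V$ is continuous and concave and solves the Bellman equation. Optimal paths are unique and are generated by a continuous policy $\pi$ (Stokey et al. (1989, Chapter 4)). We add

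**A4.** For every $x\in X$, $\pi(x)\in\operatorname{int}X$, and the gradients $D_yh_i(x,\pi(x))$ of the binding constraints are linearly independent.

The first part of A4 ensures that the boundary of $X$ does not act as an uncounted constraint. The second is the rank condition in Marimon and Werner's CQ. A *kink* is a point of $\operatorname{int}X$ at which $V$ is not differentiable.

A *multiplier sequence* for a feasible path $\{x_t\}$ is a bounded sequence $\{\lambda_t\}_{t\ge1}$ in $\mathbb R^k_+$ that satisfies $\lambda_th(x_{t-1},x_t)=0$ and the Euler equations

$$D_yF(x_{t-1},x_t)+\lambda_tD_yh(x_{t-1},x_t)+\beta\phi_t=0,\qquad t\ge1, \tag{2}$$

where

$$\phi_t=D_xF(x_t,x_{t+1})+\lambda_{t+1}D_xh(x_t,x_{t+1}),\qquad t\ge0. \tag{3}$$

The next lemma combines the envelope representation of Marimon and Werner with the familiar value-loss inequality of turnpike theory.

**Lemma 1:** Assume A1–A3.

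(i) A feasible path $\{x_t\}$ that has a multiplier sequence is optimal, and $\phi_0\in\partial V(x_0)$. For any feasible path $\{x_t+\Delta_t\}$,

$$\sum_{t\ge0}\beta^tF(x_t+\Delta_t,x_{t+1}+\Delta_{t+1})\le V(x_0)+\phi_0\Delta_0-\alpha\sum_{t\ge0}\beta^t\big(|\Delta_t|^2+|\Delta_{t+1}|^2\big). \tag{4}$$

(ii) If A4 holds and $x_0\in\operatorname{int}X$, every element of $\partial V(x_0)$ equals $\phi_0$ for some multiplier sequence of the optimal path.

## 3 Differentiability with One Binding Constraint

**Theorem 1:** Assume A1–A4.

(i) Let $U\subset X$ be open in $\mathbb R^n$. Suppose that, for each $t$, the set of constraints binding at date $t$ is the same on all optimal paths starting in $U$. Then $V$ is differentiable on $U$.

(ii) If at most one constraint binds at $(x,\pi(x))$ for every $x\in X$, then $V$ is continuously differentiable on an open dense subset of $X$.

Under A4, the hypothesis of (ii) holds whenever $n=1$ or $k=1$. Part (i) shows what dense kinks require: in every open set of initial states, some constraint must switch on or off at some future date.

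## 4 Dense Kinks with Two Constraints

Write $x=(s,w)$ and $y=(s',w')$. We take $X=I\times[-1,1]$, where $I$ is a compact interval, and constraints

$$s'\le g(s),\qquad w'\le q(s,w). \tag{5}$$

**Theorem 2:** For every $\beta\in(0,1)$ there are an interval $I$, polynomials $F,g,q$, and a set $E\subset\operatorname{int}I$ dense in $I$, such that A1–A4 hold and $\partial V/\partial s$ exists at no point of $E\times(-1,1)$.

The degrees of the polynomials may depend on $\beta$. Together, Theorems 1 and 2 give the exact threshold.

**Corollary 1:** Fix $\beta\in(0,1)$ and $n,k\ge1$. There is a problem with $n$ states and $k$ constraints that satisfies A1–A4 and has kinks dense in some non-empty open set if and only if $n\ge2$ and $k\ge2$.

The return function need not be finely tuned.

**Theorem 3:** For every $\beta\in(0,1)$, with $I$, $g$ and $E$ as constructed for Theorem 2, there are a $C^\infty$ function $q$ and a non-empty open set $\mathcal F\subset C^2(X\times X)$ with the following property. For every $F\in\mathcal F$, A1–A4 hold and $\partial V/\partial s$ exists at no point of $E\times(-1,1)$.

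Marimon and Werner also assume increasing primitives, which we read as monotonicity in the current state. One more state and one more constraint accommodate this.

**Corollary 2:** For every $\beta\in(0,1)$ there is a problem with $n=k=3$ and $X\subset\mathbb R^3_+$ that satisfies A1–A4 and has kinks dense in $X$. Its functions $F$ and $h_i$ are polynomials, non-decreasing in $x$ and non-increasing in $y$ on $X\times X$.

At each state in $E\times(-1,1)$, the proof of Theorem 2 produces two multiplier sequences with different $\lambda_1$. By (2) and Lemma 1(i), their terms are saddle-point multipliers of the Bellman equation. Taking $\lambda_1$ from one sequence and all later terms from the other violates (2). The inconsistency identified by Marimon and Werner thus arises from a dense set of initial states.

## 5 Examples

### 5.1 A single kink

We use returns of the form

$$F(x,y)=\frac{u(x)+u(y)}{1+\beta}, \tag{6}$$

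so that the terms involving $F$ in (2) add up to $Du(x_t)$.

**Example 1 (A steep constraint):** Let $u(w)=-(w-1)^2/2$ and $X=[-3A,2]$, and impose $w'\le-Aw$, where $\beta A>1$. Along the zero path, the Euler equation is $\lambda_{t+1}=(1-\lambda_t)/(\beta A)$. Every $\lambda_1\in[0,1]$ generates a multiplier sequence. By Lemma 1(i), zero is a kink.

In the main example, $w$ supplies a kink of this kind. At one value $s=c$, the second constraint converts it into a kink in the direction of $s$. The first constraint then carries it back to all preimages of $c$ under $g$.

### 5.2 The first constraint

Write $g^t$ for the $t$-th iterate of $g$, and put

$$\Phi_g(s)=\sum_{t\ge0}\beta^t(g^t)'(s).$$

This is the shadow value of $s$ when the return is $s$ and the first constraint always binds.

**Lemma 2:** For every $\beta\in(0,1)$ there are a compact interval $I$, a polynomial $g$ concave on $I$, and $c\in I$ such that:

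(i) $g(I)\subset\operatorname{int}I$, $\ \rho:=\beta\max_I|g'|<1$, and $\Phi_0:=\min_I\Phi_g>0$.

(ii) The set $S=\{g^t(c):t\ge1\}$ is finite, and $\max S<c$.

(iii) The set $E=\{s\in\operatorname{int}I: g^T(s)=c\text{ for some }T\ge1\}$ is dense in $I$, and $(g^T)'(s)\ne0$ whenever $g^T(s)=c$.

### 5.3 The second constraint and the return

For Theorem 2, let $\zeta(w)=w^2$. For Theorem 3, let $\zeta$ be a convex $C^\infty$ function that vanishes on $(-\infty,1/4]$ and has $\zeta(1)=1$. Put

$$\kappa=\frac1{8|I|},\qquad \eta=\frac\kappa2(c-\max S)\le\frac1{16},\qquad Q=\frac12\zeta^N,$$

where the integer $N$ is so large that $Q(1-\eta)<\eta$ and $\beta N\eta\ge2/(1-\rho)$.

There is a function $\bar w:S\to(1-\eta,1)$ with

$$Q(\bar w(s))=\kappa(c-s)+\bar w(g(c))-\bar w(g(s)),\qquad s\in S. \tag{7}$$

Indeed, for $\bar w\in[1-\eta,1]^S$ the right side lies in $[\eta,1/4]$. The increasing branch of $Q^{-1}$ maps this interval continuously into $(1-\eta,1)$, so Brouwer's theorem applies. Convexity gives $\zeta'\ge\zeta$ on $[0,1]$, hence $Q'\ge NQ$ there. Therefore

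$$\beta Q'(\bar w(s))\ge\frac2{1-\rho},\qquad s\in S. \tag{8}$$

Define

$$q(s,w)=\bar w(g(c))+\kappa(c-s)-Q(w).$$

This function is concave, and $q\ge\frac{15}{16}-\frac18-\frac12>0$ on $X$. By (7),

$$q(c,w)=\bar w(g(c))\ \text{ if }Q(w)=0,\qquad q(s,\bar w(s))=\bar w(g(s))\ \text{ for }s\in S. \tag{9}$$

Choose a small $\theta\in(0,1)$ and a polynomial $m$ with $0\le m<1$ on $I$ and

$$m(c)=0,\qquad m(s)=\bar w(s)+\theta\big[1+\beta Q'(\bar w(s))\big]\ \text{ for }s\in S. \tag{10}$$

To obtain $m$, take $\theta$ so small that the prescribed values are below one. Interpolate their square roots by a polynomial of sup norm below one, using Weierstrass approximation and a small Lagrange correction, and square it.

Finally, define $F$ by (6) with

$$u(s,w)=s-\varepsilon\Big[Bs^2+\tfrac12\big(w-m(s)\big)^2\Big].$$

The Hessian of the bracket has $ww$-entry $1$ and determinant $2B-(w-m)m''$. Fix $B$ so that it is positive definite on $X$. Then fix $\varepsilon>0$ so small that

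$$\frac{\max_X|\partial u/\partial s-1|+3\kappa\varepsilon}{1-\rho}\le\frac{\Phi_0}2. \tag{11}$$

Assumptions A1 and A2 hold. So does A3, with $y=(\min I,0)$.

## 6 Appendix

### 6.1 The interval map

**Proof of Lemma 2:** We build a piecewise quadratic map, make it strongly concave, and approximate it by a polynomial.

*Step 1. A piecewise quadratic map.* Let $M$ be a power of two with $\beta^M\le1/10$, and let $a=4^{1/M}$. Then $\beta a<1$. We claim that there are a concave $C^1$ map $f:\mathbb R\to\mathbb R$ and a compact interval $K\subset[0,L]$, for some $L>0$, such that:

(a) $f(0)=f(L)=0$ and $\max f\le L$.

(b) $f$ is quadratic on $K$, has slope $a$ to the left of $K$, and has slope $-a$ to the right.

(c) $f^j(K)\cap\operatorname{int}K=\emptyset$ for $0<j<M$, and $f^M:K\to K$ is affinely conjugate to $\ell(y)=4y(1-y)$ on $[0,1]$.

(d) $\Phi_f>0$ on $[0,\max f]$.

For $M=1$, extend $\ell$ linearly outside $K=[0,1]$. Then $\Phi_f\ge1-\sum_{t\ge1}(2/5)^t>0$.

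Suppose $f$ works for $(M,\beta)$. We construct a map for $(2M,\sqrt\beta)$. Put $b=\sqrt a$, $r=b\sqrt\beta<1$, and

$$\hat f(y)=f(-y/b),\qquad \hat K=-bK.$$

The map $\hat f$ is concave and satisfies (b) with slopes $\pm b$. For $y\in[0,L]$,

$$\hat f(y)=-by,\qquad \hat f(-by)=f(y). \tag{12}$$

Thus $\hat f^{2j}(-by)=-bf^j(y)$, while the odd iterates of $-by$ lie in $[0,L]$. This proves (c).

The point $y_*=-aL/(b-1)<-bL$ is fixed by $\hat f$, and $y^*=bL/(b-1)>L$ is mapped to $y_*$. Hence (a) holds once the origin is moved to $y_*$.

We check (d) before moving the origin. Let $\hat\Phi$ be the series for $\hat f$ with discount factor $\sqrt\beta$. By (12), for $y\in[0,L]$,

$$\hat\Phi(y)=1-r\hat\Phi(-by)=1-r+\beta f'(y)\hat\Phi(f(y)).$$

Iterating gives $\hat\Phi=(1-r)\Phi_f$ on $[0,L]$, which is positive on $[0,\max\hat f]$. Since $\Phi_f\le1/(1-r^2)$, we also have

$$\hat\Phi(-by)=\frac{1-\hat\Phi(y)}r\ge\frac1{1+r}.$$

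On $[y_*,-bL]$ we have $\hat\Phi=1+r\,\hat\Phi\circ\hat f$. Every point of this interval except $y_*$ moves right until it enters $[-bL,0]$, and $\hat\Phi(y_*)=1/(1-r)$. So $\hat\Phi>0$ there too. This proves the claim.

For the given $\beta$, take $M\ge2$. The construction then gives $\max f<L$ and $\min K>0$. Let $I=[y_1,y_2]$, with $y_2$ slightly above $\max f$ and $0<y_1<\min\{f(y_2),\min K\}$. Then $K\cup f(I)\subset\operatorname{int}I$, and $\Phi_f>0$ on $I$ by continuity.

*Step 2. Expansion.* Let $z\in\operatorname{int}K$ be the critical point, and let $P=\{f^t(z):t\ge1\}$. By (c), $P$ is finite and forward invariant. It contains both endpoints of $K$ and no interior point of $K$. With $d(y)=\operatorname{dist}(y,P)$, we claim that for some $C$

$$d(f^t(y))\le Ca^{-t}\,d(y)\,\big[(f^t)'(y)\big]^2,\qquad y\in I,\ t\ge0. \tag{13}$$

Invariance of $P$ gives $d\circ f\le ad$. Outside $K$ this reads $d\circ f\le a^{-1}d\,(f')^2$.

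Next, $\ell(1-\ell)=\frac14y(1-y)(\ell')^2$. When $K$ is rescaled to $[0,1]$, $d$ lies between $y(1-y)$ and $2y(1-y)$. So (13) holds with $C=2$ for $y\in K$ and $t$ a multiple of $M$.

Finally, $d\circ f\le C'd\,(f')^2$ on all of $I$ for some $C'$. Near $z$ this follows from $d(f(y))\le|f(y)-f(z)|=O(f'(y)^2)$, and elsewhere from $d\circ f\le ad$.

Split an orbit into the part before it enters $K$, a number of complete returns, and fewer than $M$ remaining steps. Applying the three estimates in turn proves (13).

*Step 3. Strong concavity.* Let $H(y)=(1-e^{-\sigma y})/\sigma$ and $f_\sigma=H\circ f\circ H^{-1}$ on $H(I)$. Then

$$f_\sigma'(H(y))=f'(y)e^{\sigma(y-f(y))}.$$

Except at the endpoints of $K$, the derivative of this expression is

$$e^{\sigma(y-f(y))}\big[f''+\sigma f'(1-f')\big].$$

Outside $K$ the bracket is at most $-\sigma a(a-1)$. Inside $K$, $f''$ is a negative constant. So for small $\sigma>0$, $f_\sigma''$ is negative and bounded away from zero.

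As $\sigma\to0$, $f_\sigma'\circ H\to f'$ and $\Phi_{f_\sigma}\circ H\to\Phi_f$ uniformly. Thus $f_\sigma$ satisfies (i) for small $\sigma$. Conjugation preserves (13), with another constant, and preserves (c), with a smooth conjugacy. We now write $f,I,K,P,z$ for the conjugated objects.

*Step 4. Polynomial approximation.* There are polynomials $g_i$ with $g_i''<0$ on $I$ such that:

- $g_i\to f$ in $C^1(I)$, and in $C^2$ on a neighborhood of $z$;
- $g_i=f$ on $P\cup\{z\}$, and $g_i'(z)=0$.

To construct them, replace the two jumps of $f''$ by linear pieces on shrinking intervals. Approximate the result uniformly by polynomials, and integrate twice from $z$. Then add a Hermite interpolation polynomial of fixed degree to meet the finitely many equalities. Its coefficients tend to zero, so it preserves the negative second derivative for large $i$.

Property (i) holds for large $i$, since the series $\Phi_{g_i}$ are dominated by a common geometric series.

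Put $\omega(y)=\prod_{p\in P}|y-p|$, which is comparable to $d$ on $I$. Define

$$J_f=\frac{\omega\circ f}{\omega\,(f')^2},$$

and define $J_{g_i}$ in the same way. These functions extend continuously to $I$, and $J_{g_i}\to J_f$ uniformly. Near $p\in P$ this follows from uniform convergence of $(g_i(y)-g_i(p))/(y-p)$. Near $z$ it follows from uniform convergence of $(g_i(y)-g_i(z))/(y-z)^2$ and of $g_i'(y)/(y-z)$, the latter to a non-vanishing limit. Elsewhere the denominators are bounded away from zero.

By (13), $\prod_{t<\tau}J_f\circ f^t\le1/8$ for some $\tau$. Take $g=g_i$ with $i$ so large that (i) holds, that $\prod_{t<\tau}J_g\circ g^t\le1/4$, and that $z\notin g^j(K)$ for $0<j<M$. Outside a finite set,

$$|(g^\tau)'(y)|\,\omega(g^\tau(y))^{-1/2}\ge2\,\omega(y)^{-1/2}.$$

Hence $g^\tau$ at least doubles the length $\int\omega^{-1/2}$ of any interval on which it is injective. The length of $I$ is finite. So no non-degenerate interval has all iterates of $g$ injective on it. Since $z$ is the only critical point in $I$, the iterated preimages of $z$ are dense in $I$.

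*Step 5. Choice of $c$.* The map $R=g^M$ has $z$ as its only critical point in $K$, and it agrees with $f^M$ at $z$ and at the endpoints. It therefore maps each side of $z$ in $K$ monotonically onto $K$. Consequently $R^j$ maps any interval between two of its critical points in $K$ onto $K$.

Every non-degenerate interval in $I$ has an iterate containing $z$, and hence containing a non-degenerate subinterval of $K$. That subinterval contains two iterated preimages of $z$, both critical for $R^j$ when $j$ is large. Thus every non-degenerate interval in $I$ has an iterate containing $K$, and the next iterate contains $g(K)$.

The map $R$ has a fixed point $o\in\operatorname{int}K$. Its cycle $O$ under $g$ is disjoint from $P$, because $P$ is invariant and misses $\operatorname{int}K$. In particular $\max O<g(z)=\max_I g$. By the preceding paragraph, some point of $(\max O,g(z))$ is eventually mapped to $o$. Let $c$ be the largest point of its finite orbit, counting the point itself.

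Since $c>\max O$, the point $c$ is not periodic. This gives (ii). The interval $g(K)$ contains $g(o)$ and $g(z)$, so it contains $c$. Hence $E$ is dense. The orbit of $c$ reaches $O$, so $c\notin P$. No orbit can therefore pass through $z$ before reaching $c$, which completes (iii). $\square$

### 6.2 Proofs

**Proof of Lemma 1:** (i) Strong concavity of $F+\lambda_{t+1}h$, feasibility, complementary slackness and (2)–(3) give

$$F(x_t+\Delta_t,x_{t+1}+\Delta_{t+1})\le F(x_t,x_{t+1})+\phi_t\Delta_t-\beta\phi_{t+1}\Delta_{t+1}-\alpha\big(|\Delta_t|^2+|\Delta_{t+1}|^2\big).$$

Multiply by $\beta^t$ and sum. The linear terms telescope to $\phi_0\Delta_0$, since $\phi_t$ and $\Delta_t$ are bounded. Taking $\Delta_0=0$ proves optimality, and the other claims follow.

(ii) Let $\phi_0\in\partial V(x_0)$. The interior point $(x_0,x_1)$ of $X\times X$ maximizes $F(x,y)+\beta V(y)-\phi_0x$ subject to $h(x,y)\ge0$. By A3 and the Kuhn–Tucker theorem (Rockafellar (1970, §28)), there are $\lambda_1\ge0$ and $\phi_1\in\partial V(x_1)$ satisfying complementary slackness, (3) at $t=0$, and (2) at $t=1$. Repeat from $(x_1,\phi_1)$.

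The $\phi_t$ are bounded because $\pi(X)$ is a compact subset of $\operatorname{int}X$. Suppose the $\lambda_t$ were unbounded. Dividing (2) by $|\lambda_t|$ and passing to a subsequence would give a linear dependence among the gradients of constraints binding at some $(x,\pi(x))$, contrary to A4. $\square$

**Proof of Theorem 1:** Let $x_0\in\operatorname{int}X$, and represent two elements of $\partial V(x_0)$ by multiplier sequences. Let $\delta_t$ and $\psi_t$ be the differences of the corresponding $\lambda_t$ and $\phi_t$. They are bounded, and

$$\psi_t=\delta_{t+1}D_xh(x_t,x_{t+1}),\qquad -\beta\psi_{t+1}=\delta_{t+1}D_yh(x_t,x_{t+1}). \tag{14}$$

(i) Let $x_0\in U$. For small $\sigma>0$, let $\{x_t+\Delta_t\}$ be the optimal path from $x_0+\sigma\psi_0\in U$, and put

$$\Lambda=\sum_t\beta^t\big(|\Delta_t|^2+|\Delta_{t+1}|^2\big).$$

Choose $\phi^*\in\partial V(x_0)$ with $\phi^*\psi_0=V'(x_0;\psi_0)$. Lemma 1 applied to $\phi^*$ gives

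$$\alpha\Lambda\le V(x_0)+\sigma V'(x_0;\psi_0)-V(x_0+\sigma\psi_0)=o(\sigma).$$

On the other hand, (14) gives

$$\sigma|\psi_0|^2=\psi_0\Delta_0=\sum_t\beta^t\delta_{t+1}\big[D_xh(x_t,x_{t+1})\Delta_t+D_yh(x_t,x_{t+1})\Delta_{t+1}\big].$$

If $\delta_{i,t+1}\ne0$, constraint $i$ binds at date $t$ on the first path, and hence on both. By Taylor's theorem, the $i$-th component of the bracket is then $O(|\Delta_t|^2+|\Delta_{t+1}|^2)$, uniformly in $t$. So $\sigma|\psi_0|^2=O(\Lambda)=o(\sigma)$, and $\psi_0=0$. Thus $\partial V(x_0)$ is a singleton.

(ii) Suppose no constraint binds at some date $t$. Then $\delta_{t+1}=0$, so $\psi_t=0$. By (14) and linear independence, backward induction gives $\psi_0=0$. Hence, on the optimal path from a kink, some constraint binds at every date.

Suppose the kinks are dense in an open ball $U$. For each $t$, the sets

$$\{x\in X:h_i(\pi^t(x),\pi^{t+1}(x))=0\},\qquad i=1,\dots,k,$$

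are closed and disjoint. They cover the kinks, and therefore cover $U$. Since $U$ is connected, one of them contains $U$. Part (i) now says that $U$ contains no kink, a contradiction.

The kinks are thus nowhere dense. A concave function that is differentiable on an open set is continuously differentiable there (Rockafellar (1970, Theorem 25.5)). $\square$

We now turn to the constraints of Section 5. Write $\lambda_t=(\gamma_t,\mu_t)$ and

$$e_t=(e_t^s,e_t^w)=D_yF(x_{t-1},x_t)+\beta D_xF(x_t,x_{t+1}).$$

For any return $F$, the Euler equations are

$$\gamma_t=e_t^s+\beta g'(s_t)\gamma_{t+1}-\beta\kappa\mu_{t+1}, \tag{15}$$

$$\mu_t=e_t^w-\beta Q'(w_t)\mu_{t+1}. \tag{16}$$

For bounded $\{\mu_t\}$, the unique bounded solution of (15) is

$$\gamma_t=\sum_{j\ge0}\Gamma_{t,j}\big(e^s_{t+j}-\beta\kappa\mu_{t+j+1}\big),\qquad \Gamma_{t,j}=\prod_{i=0}^{j-1}\beta g'(s_{t+i}). \tag{17}$$

Here $|\Gamma_{t,j}|\le\rho^j$. If the first constraint always binds, then $\sum_j\Gamma_{t,j}=\Phi_g(s_t)$.

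**Lemma 3:** Let $F$ be any return satisfying A2. Consider a feasible path from $x_0\in\operatorname{int}X$ with $s_t=g^t(s_0)$ for all $t$. Suppose that for some $T\ge1$,

$$s_T=c,\qquad Q(w_T)=0,\qquad w_t=\bar w(s_t)\ \text{ for }t>T.$$

If the path has a multiplier sequence with $\inf_t\gamma_t>0$ and $\inf_{t>T}\mu_t>0$, then $\partial V/\partial s$ does not exist at $x_0$.

**Proof:** We solve (15)–(16) with $e_t=0$. Put

$$\hat\mu_t=0\ \ (t\le T),\qquad \hat\mu_{T+1}=1,\qquad \hat\mu_{t+1}=-\frac{\hat\mu_t}{\beta Q'(w_t)}\ \ (t>T).$$

Since $Q\ge0$ and $Q(w_T)=0$, we have $Q'(w_T)=0$. So (16) holds at $T$ as well as at the other dates. By (8), $|\hat\mu_t|\le(1-\rho)/2$ for $t\ge T+2$.

Define $\hat\gamma_t$ by (17) with $e_t=0$. Then

$$|\hat\gamma_T|\ge\beta\kappa\Big(1-\frac{1-\rho}2\sum_{j\ge1}\rho^j\Big)>0,$$

and $\hat\gamma_t=\beta g'(s_t)\hat\gamma_{t+1}$ for $1\le t<T$.

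Add a small positive multiple of $(\hat\gamma_t,\hat\mu_t)$ to the given multipliers. Only multipliers that are bounded away from zero change, so the result is another multiplier sequence. The first coordinate of $\phi_0$ changes by the same multiple of

$$g'(s_0)\hat\gamma_1=\beta^{T-1}(g^T)'(s_0)\hat\gamma_T.$$

This is non-zero by Lemma 2(iii). By Lemma 1(i), $V$ has two supergradients at $x_0$ with different first coordinates. $\square$

**Proof of Theorem 2:** The argument applies to both choices of $\zeta$. For the return of Section 5.3, $e_t=Du(x_t)$. By (11), formula (17) gives $\gamma_t\ge\Phi_0/2$ whenever the first constraint always binds and $0\le\mu_t\le3\varepsilon$ for all $t$.

*Optimal paths.* Fix $x_0\in X$ and let $s_t=g^t(s_0)$. For a finite horizon $\tau$, maximize

$$-\frac\varepsilon2\sum_{t=1}^\tau\beta^t\big(w_t-m(s_t)\big)^2$$

over $[-1,1]^\tau$, subject to $w_t\le q(s_{t-1},w_{t-1})$.

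Projecting each $w_t$, $t\ge1$, onto $[0,m(s_t)]$ preserves feasibility. It does not increase $Q(w_t)$, and raising a negative $w_t$ to zero is allowed because $q>0$. Any change also improves the objective. So the solution satisfies

$$0\le w_t\le m(s_t)<1. \tag{18}$$

The choice $w_1=\dots=w_\tau=0$ is strictly feasible, so Kuhn–Tucker multipliers $\beta^t\mu_t$ exist. They satisfy (16) with $\mu_{\tau+1}=0$. By (18), $Q'(w_t)\ge0$, and hence $0\le\mu_t\le\varepsilon$.

Let $\tau\to\infty$ along a diagonal subsequence. We obtain a feasible infinite path and numbers $\mu_t\in[0,\varepsilon]$ satisfying (16), (18) and complementary slackness. Formula (17) completes them to a multiplier sequence. The path is therefore optimal, and $\pi(x_0)\in\operatorname{int}X$. Since $D_yh$ is minus the identity, A4 holds.

*The path from $(c,0)$.* Consider the continuation $(g^j(c),\bar w(g^j(c)))$, $j\ge1$. By (9), both constraints bind at every date. By (10), $\mu_j\equiv\varepsilon\theta$ solves (16), and (17) gives positive $\gamma_j$. So this is the optimal path from $(c,0)$.

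*Kinks.* Let $x_0\in E\times(-1,1)$ and $g^T(s_0)=c$. Since $m(c)=0$, (18) gives $x_T=(c,0)$. By uniqueness, the optimal path continues as just described. Replace its multipliers $\mu_t$, $t>T$, by $\varepsilon\theta$. Equation (16) at $T$ is unaffected because $Q'(0)=0$. Recompute $\gamma_t$ by (17). Lemma 3 now applies.

With $\zeta(w)=w^2$, all primitives are polynomials. $\square$

**Proof of Theorem 3:** Use the second choice of $\zeta$, so that $Q'\ge0$ everywhere and $Q=0$ on $[-1,1/4]$. Let $F$ and $\pi$ be the return and policy of the preceding proof. Let $\tilde F$ be close to $F$ in $C^2$. All smallness requirements below are independent of the initial state.

The return $\tilde F$ satisfies A2. Its optimal path from $x$ loses at most $2\|\tilde F-F\|_\infty/(1-\beta)$ when evaluated with $F$. By (4), its policy satisfies

$$\alpha|\tilde\pi(x)-\pi(x)|^2\le\frac{2\|\tilde F-F\|_\infty}{1-\beta}.$$

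Thus $\tilde\pi$ is uniformly close to $\pi$, and A4 holds. Moreover, $e_t-Du(x_t)$ is uniformly small on all paths, where $e_t$ is now computed from $\tilde F$.

Take $x_0\in E\times(-1,1)$ and a multiplier sequence for its optimal path, using Lemma 1(ii). By (16), $0\le\mu_t\le e_t^w\le3\varepsilon$. The differences $s_{t+1}-g(s_t)$ are uniformly small. By uniform continuity and $|\Gamma_{t,j}|\le\rho^j$, the sum $\sum_j\Gamma_{t,j}$ is uniformly close to $\Phi_g(s_t)$. Hence (11) and (17) give $\gamma_t\ge\Phi_0/4$. The first constraint therefore always binds, and $s_T=c$ for some $T\ge1$.

Since $\pi(x_{T-1})=(c,0)$, we have $|w_T|<1/4$ and $Q(w_T)=0$. By (9), the continuation $w_t=\bar w(s_t)$, $t>T$, is feasible with both constraints binding. Along it, define

$$\mu_{T+1}=\varepsilon\theta,\qquad \mu_{t+1}=\frac{e_t^w-\mu_t}{\beta Q'(w_t)}\quad(t>T).$$

The denominators are at least $2$. By (10) and induction,

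$$|\mu_t-\varepsilon\theta|\le\sup_{j>T}|e_j-Du(x_j)|\le\varepsilon\theta/2.$$

Formula (17) again gives $\gamma_t\ge\Phi_0/4$. So this continuation is the optimal one.

Join these $\mu_t$ to the original ones for $t\le T$, which is permitted because $Q'(w_T)=0$. Recompute $\gamma_t$ by (17) and apply Lemma 3. $\square$

**Proof of Corollary 1:** Necessity follows from Theorem 1(ii). For sufficiency, start from Theorem 2. Add $n-2$ states $v\in[-1,1]$, each contributing $-v^2-(v')^2$ to the return, and $k-2$ constraints $h_i\equiv1$. $\square$

**Proof of Corollary 2:** Add a state $v\in[-\iota,\iota]$ to the problem of Theorem 2. Take $0<\iota<1/4$ so small that $g(s)+v\in\operatorname{int}I$ and $q(s,w)+v>0$ throughout. Use the constraints

$$s'+v'\le g(s)+v,\qquad w'+v'\le q(s,w)+v,\qquad v'\le0,$$

and add $Cv-v'-v^2-(v')^2$ to the return, where $C\ge1$. Assumptions A1–A3 hold, and the three gradients in $y$ are independent.

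Set $v_t=0$ for $t\ge1$ and $s_1=g(s_0)+v_0$. Construct the rest of the path and $(\gamma_t,\mu_t)$ as for Theorem 2, with the bound on $w_1$ shifted by $v_0$. Equations (15)–(16) are unchanged. The Euler equation for $v$ gives the third multiplier,

$$\nu_t=\beta C-1-(\gamma_t+\mu_t)+\beta(\gamma_{t+1}+\mu_{t+1}).$$

The multipliers $(\gamma_t,\mu_t)$ are bounded independently of $x_0$ and $C$, so $\nu_t\ge1$ for large $C$. The path is then optimal, and A4 holds.

If $s_1\in E$, apply the perturbation from Lemma 3 and adjust $\nu_t$ by the last equation. It has $\hat\mu_1=0$ and $\hat\gamma_1\ne0$, so it changes $\phi_0$ by a non-zero multiple of $(g'(s_0),0,1)$. Every interior state with $g(s_0)+v_0\in E$ is therefore a kink, and these states are dense.

The return and the first two constraint functions have derivative at least $1/2$ in $v$ and at most $-1/2$ in $v'$. The third constraint function is $-v'$. For small $\delta>0$, all four thus have the required monotonicity along $(\delta,0,1)$, $(0,\delta,1)$ and $(0,0,1)$. Use these vectors as coordinate axes, and translate the state space into $\mathbb R^3_+$. $\square$
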